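\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,titlesec}
\usepackage[round]{natbib}
\titleformat{\section}{\large\normalfont\centering\bfseries}{\thesection.}{1em}{\MakeUppercase}
\titleformat{\subsection}{\normalfont\normalsize\bfseries}{\thesubsection}{1em}{}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}_{T-1}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fm}{\mathfrak{m}}

\begin{document}
\title{\bf\large A Short Proof of the Error Bound for Approximate Factor Models\\ with Strongly Correlated Idiosyncratic Errors}
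\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the convex program of Lin and Michailidis (2019), which jointly estimates a sparse transition matrix and a low rank factor component, and give a one-page proof of its deterministic error bound. Under the constraint in the program, the error in the factor component can be counted as noise when the transition matrix is estimated. The two errors can therefore be bounded in succession, the first by a scalar inequality and the second by one explicit test matrix. The proof yields numerical constants and shows that the original restriction on the number of factors is unnecessary. We also derive the high probability bound for Gaussian data, for $p$ series observed over $T\ge16p$ periods.
\end{abstract}

\section{Introduction.}

Factor models describe a large panel of time series through a few latent variables. When the idiosyncratic errors are strongly correlated, one can add a lag of the observed process to absorb that correlation \citep{SW05}, which gives
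\begin{equation}\label{model}
X_t=\Lambda F_t+BX_{t-1}+\epsilon_t,\qquad X_t\in\R^p,\quad F_t\in\R^K .
\end{equation}
\citet{LM19} take $B$ to be approximately sparse and fit \eqref{model} by least squares with an $\ell_1$ penalty, a nuclear norm penalty and a box constraint. Their main result (Theorem~1) bounds the sum of the squared errors in $B$ and in the factor component for a fixed realization. Their Theorem~2 is the counterpart for Gaussian data.\footnote{Theorem numbers refer to the arXiv paper. See \citet{LM20} for a formulation in terms of linear dynamical systems.}

The original proof follows the theory of decomposable regularizers \citep{NRWY12}, as developed for low rank plus sparse matrices by \citet{ANW12}; \citet{BLM19} treat a related autoregressive model in this framework. The two penalties are merged into a weighted regularizer, and each error is split along a pair of subspaces, with the help of two auxiliary lemmas. The joint optimality inequality is then used once to confine the pair of errors to a cone-like set, and again to obtain a quadratic inequality for its norm. Since that set mixes the two errors, the theorem requires a condition that ties together the sparsity, the number of factors and the ratio of the tuning parameters.

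We show that no joint analysis is needed. For \emph{every} feasible value of the factor component, the regression for $B$ is a Lasso whose noise is already dominated by the penalty. Its error can thus be bounded with no reference to the rank or the nuclear norm. What remains is a matrix denoising problem, in which the penalty cancels the noise up to a matrix of low rank. This dispenses with the weighted regularizer, the splitting of the low rank error, both auxiliary lemmas and the joint cone. Apart from elementary inequalities, the proof uses only the singular value decomposition and the duality between the operator and nuclear norms.

The closest precedent is the two-step method in \citet{ANW12}. For an identity observation operator, they show that entrywise thresholding followed by a low rank approximation achieves the rate of their joint program. We use the same order of steps to analyze the joint minimizer itself, with a general and possibly singular design on the sparse component. Comparisons in which only the sparse block varies also occur in \citet{KLT17}. The devices within each step are known as well. Adding the $\ell_1$ error to both sides of the Lasso inequality is as in \citet{BRT09}. Our test matrix is a subgradient of the nuclear norm penalty \citep{W92}, chosen to match the noise as in \citet{CRPW12} and \citet{OH16}; see also \citet{KLT11}. The contribution here is the observation that these two steps suffice for the full theorem.

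Section~\ref{sec:problem} sets up the estimator, Section~\ref{sec:theory} states the bounds, and Section~\ref{sec:disc} discusses a consequence of the argument. The proofs are in Appendices~\ref{app:A} and~\ref{app:B}.

\medskip\noindent
\emph{Notation.} The operator, Frobenius and nuclear norms of a matrix are $\|\cdot\|_\op$, $\|\cdot\|_\F$ and $\|\cdot\|_*$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|$ is the Euclidean norm of a vector. We write $\langle M,N\rangle=\operatorname{trace}(M^\top N)$, so that $\langle M,N\rangle\le\|M\|_\op\|N\|_*$. The extreme eigenvalues of a Hermitian matrix are $\Lambda_{\min}$ and $\Lambda_{\max}$.

\section{Problem Formulation and Estimation.}\label{sec:problem}

Let $x_0,\dots,x_T$ be observations from \eqref{model}. Let $\mathbf X_T$, $\X$, $\Theta^\star$ and $\E$ be the $T\times p$ matrices whose $t$-th rows are $x_t^\top$, $x_{t-1}^\top$, $(\Lambda F_t)^\top$ and $\epsilon_t^\top$, respectively. With $B^\star$ the true transition matrix,
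\[
\mathbf X_T=\Theta^\star+\X(B^\star)^\top+\E,\qquad \operatorname{rank}(\Theta^\star)\le K .
\]
For $\lambda_B>0$, $\lambda_\Theta\ge0$ and $\phi\ge0$, define the objective and the box
\begin{align*}
f(B,\Theta)&:=\frac1{2T}\|\mathbf X_T-\Theta-\X B^\top\|_\F^2+\lambda_B\|B\|_1+\lambda_\Theta\|\Theta/\sqrt T\|_*,\\
\mathbb B_\infty&:=\big\{\Theta\in\R^{T\times p}:\ \|\X/\sqrt T\|_\op\,\|\Theta\|_\infty\le\phi/\sqrt{Tp}\,\big\}.
\end{align*}
The estimator of \citet{LM19} is any
\begin{equation}\label{program}
(\widehat B,\widehat\Theta)\in\operatorname{arg\,min}\big\{f(B,\Theta):\ B\in\R^{p\times p},\ \Theta\in\mathbb B_\infty\big\}.
\end{equation}
As in that paper, we assume throughout that $\phi$ is large enough for $\Theta^\star\in\mathbb B_\infty$. The errors are $\Delta_B:=\widehat B-B^\star$ and $\Delta_\Theta:=\widehat\Theta-\Theta^\star$.

\section{Theoretical Properties.}\label{sec:theory}

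Section~\ref{sec:fix} treats the data as fixed and contains the main theorem. Section~\ref{sec:random} verifies its hypotheses for Gaussian processes.

\subsection{Error Bounds with Deterministic Realizations.}\label{sec:fix}

\begin{definition}[Restricted strong convexity (RSC)]
The matrix $\X$ satisfies RSC with curvature $\alpha>0$ and tolerance $\tau_T\ge0$ if
\[
\frac1{2T}\|\X\Delta\|_\F^2\ge\frac\alpha2\|\Delta\|_\F^2-\tau_T\|\Delta\|_1^2\qquad\text{for all }\Delta\in\R^{p\times p}.
\]
\end{definition}

Fix $\eta>0$. Let $s_\eta$ be the number of entries with $|B^\star_{ij}|>\eta$, and let $r_\eta$ be the sum of $|B^\star_{ij}|$ over the other entries. With $\alpha':=\min\{\alpha,1\}$, the three terms of the bound are
\[
\cE_B:=\Big(\frac{\lambda_B}{\alpha'}\Big)^2s_\eta+\frac{\lambda_B}{\alpha'}\,r_\eta,\qquad
\cE_\Theta:=\Big(\frac{\lambda_\Theta}{\alpha'}\Big)^2K,\qquad
\cE_{\tau_T}:=\frac{\tau_T}{\alpha'}\,r_\eta^2 .
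\]

\begin{theorem}[Error bound for a fixed realization]\label{thm:main}
Suppose that $\X$ satisfies RSC with
\begin{equation}\label{tolerance}
64\,\tau_Ts_\eta\le\alpha,
\end{equation}
and that
\begin{equation}\label{tuning}
\lambda_B\ge2\|\X^\top\E/T\|_\infty+4\phi/\sqrt{Tp},\qquad\lambda_\Theta\ge\|\E/\sqrt T\|_\op .
\end{equation}
Then every solution of \eqref{program} satisfies
\begin{equation}\label{separate}
\|\Delta_B\|_\F^2\le96\,\cE_B+1024\,\cE_{\tau_T},\qquad
\|\Delta_\Theta/\sqrt T\|_\F^2\le256\,\cE_B+72\,\lambda_\Theta^2K .
\end{equation}
In particular,
\begin{equation}\label{joint}
\|\Delta_B\|_\F^2+\|\Delta_\Theta/\sqrt T\|_\F^2\le352\,\cE_B+72\,\cE_\Theta+1024\,\cE_{\tau_T}.
\end{equation}
\end{theorem}

This contains Theorem~1 of \citet{LM19}. Their conclusion is \eqref{joint} with unspecified constants. Their tuning rule is \eqref{tuning}, since $\|\E/\sqrt T\|_\op=\Lambda_{\max}^{1/2}(\E^\top\E/T)$. Their condition on the tolerance is
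\begin{equation}\label{old}
64\,\tau_T\big(s_\eta+2K(\lambda_\Theta/\lambda_B)^2\big)<\min\{\alpha,1\},
\end{equation}
which implies \eqref{tolerance}. The extra term in \eqref{old} is restrictive: when $\tau_T$ and $\lambda_B^2$ are of order $(\log p)/T$ and $\lambda_\Theta$ is of order one, it does not decrease with the sample size.

For $q\in[0,1]$, write $B^\star\in\mathbb B_q(R_q)$ if $\sum_{i,j}|B^\star_{ij}|^q\le R_q$, with the convention $0^0=0$.

\begin{corollary}\label{cor}
Let $B^\star\in\mathbb B_q(R_q)$, and suppose that the hypotheses of Theorem~\ref{thm:main} hold for some $\eta\ge\lambda_B/\alpha'$. Then
\[
\|\Delta_B\|_\F^2+\|\Delta_\Theta/\sqrt T\|_\F^2\le704\,\eta^{2-q}R_q+72\,\lambda_\Theta^2K+1024\,\frac{\tau_T}{\alpha'}\,\eta^{2-2q}R_q^2 .
\]
\end{corollary}

The choice $\eta=\lambda_B/\alpha'$ corresponds to Corollary~1 of \citet{LM19}. The exponent in the last term appears there as $2-q$. We read this as a misprint, since both their proof and their Theorem~2 give $2-2q$.

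\subsection{High Probability Bounds with Gaussian Realizations.}\label{sec:random}

Now let $\{X_t\}$ and $\{\epsilon_t\}$ be centered and jointly Gaussian, with $p\ge2$. The $\epsilon_t$ are independent $\mathcal N(0,\Sigma_\epsilon)$ vectors, and $\operatorname{Cov}(X_{t-1},\epsilon_t)=0$. The process $\{X_t\}$ is stationary with spectral density $g_X$, normalized by $\mathbb E(X_tX_{t-h}^\top)=\int_{-\pi}^{\pi}g_X(\omega)e^{ih\omega}\,d\omega$. Following \citet{BM15}, put
\[
\fm(g_X):=\operatorname*{ess\,inf}_\omega\Lambda_{\min}(g_X(\omega)),\qquad
\cM(g_X):=\operatorname*{ess\,sup}_\omega\Lambda_{\max}(g_X(\omega)),\qquad
\cM(g_\epsilon):=\frac{\Lambda_{\max}(\Sigma_\epsilon)}{2\pi}.
\]
We assume $\fm(g_X)>0$ and $\cM(g_X)<\infty$, so that the quantities below are finite. The first lemma supplies the curvature and the second controls the noise.

\begin{lemma}[RSC with zero tolerance]\label{lem:rsc}
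If $T\ge16p$, then with probability at least $1-e^{-p/2}$, the matrix $\X$ satisfies RSC with $\alpha=\fm(g_X)$ and $\tau_T=0$.
\end{lemma}

\begin{lemma}[Deviation bounds]\label{lem:dev}
If $T\ge16p$, then with probability at least $1-4p^{-2}-e^{-p/2}$,
\[
\|\X^\top\E/T\|_\infty\le16\pi\big(\cM(g_X)+\cM(g_\epsilon)\big)\sqrt{\frac{\log p}{T}}
\quad\text{and}\quad
\|\E/\sqrt T\|_\op\le\tfrac32\Lambda_{\max}^{1/2}(\Sigma_\epsilon).
\]
\end{lemma}

\begin{theorem}[Error bound for a random realization]\label{thm:random}
Let $B^\star\in\mathbb B_q(R_q)$, $T\ge16p$ and $\kappa:=\max\{1/\fm(g_X),\pi\}$. Suppose that
\[
\lambda_B\ge32\pi\big(\cM(g_X)+\cM(g_\epsilon)\big)\sqrt{\frac{\log p}{T}}+\frac{4\phi}{\sqrt{Tp}},\qquad
\lambda_\Theta\ge\tfrac32\Lambda_{\max}^{1/2}(\Sigma_\epsilon).
\]
Then with probability at least $1-6/p$, every solution of \eqref{program} satisfies
\[
\|\Delta_B\|_\F^2+\|\Delta_\Theta/\sqrt T\|_\F^2\le704\,(\kappa\lambda_B)^{2-q}R_q+72\,\lambda_\Theta^2K .
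\]
\end{theorem}

\begin{remark}
This implies Theorem~2 of \citet{LM19}, which also assumes that $T$ is at least a constant multiple of $p$. Their $\lambda_B$ has a further nonnegative cross-spectral term, which is permitted here. Their second term is $C_2\kappa^2K$, with $\lambda_\Theta^2$ absorbed in $C_2$. Their third term, which comes from the tolerance, is not needed because of Lemma~\ref{lem:rsc}.
\end{remark}

\section{Discussion.}\label{sec:disc}

The proof of Theorem~\ref{thm:main} uses very little about the minimizer. Part~(i) requires $f(\widehat B,\Theta)\le f(B^\star,\Theta)$ for some $\Theta\in\mathbb B_\infty$, which need not be $\widehat\Theta$. Part~(ii) requires in addition only $f(\widehat B,\widehat\Theta)\le f(\widehat B,\Theta^\star)$. Since $0\in\mathbb B_\infty$, the same bounds hold after one sweep of alternating minimization started from $\Theta=0$. This is the analogue, for the present model, of the two-step result in \citet{ANW12}. It also shows a limitation of the theorem. Under the rule \eqref{tuning}, a Lasso that ignores the factors obeys the same bound on $\Delta_B$, so any advantage of joint estimation has to be established by a finer analysis.

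\clearpage
\appendix
\titleformat{\section}{\large\normalfont\centering\bfseries}{APPENDIX~\thesection.}{0.5em}{\MakeUppercase}

\section{Proofs for the Error Bounds.}\label{app:A}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $s=s_\eta$, $r=r_\eta$, $\tau=\tau_T$, and
\[
A:=\X\Delta_B^\top/\sqrt T,\qquad H:=\Delta_\Theta/\sqrt T,\qquad L:=\Theta^\star/\sqrt T,\qquad W:=\E/\sqrt T .
\]
The least squares term of $f$ equals $\frac12\|W-A-H\|_\F^2$ at $(\widehat B,\widehat\Theta)$. Comparing the minimizer with the feasible points $(B^\star,\widehat\Theta)$ and $(\widehat B,\Theta^\star)$ gives, respectively,
\begin{align}
\tfrac12\|A\|_\F^2&\le\langle W-H,A\rangle+\lambda_B\big(\|B^\star\|_1-\|B^\star+\Delta_B\|_1\big),\label{cmpB}\\
\tfrac12\|H\|_\F^2&\le\langle W-A,H\rangle+\lambda_\Theta\big(\|L\|_*-\|L+H\|_*\big).\label{cmpT}
\end{align}

\medskip\noindent\textbf{Part (i): the transition matrix.}
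The columns of any $\Theta\in\mathbb B_\infty$ have length at most $\sqrt T\|\Theta\|_\infty$, and those of $\X$ have length at most $\|\X\|_\op$. Hence $\|\X^\top\Theta/T\|_\infty\le\phi/\sqrt{Tp}$. Applying this to $\widehat\Theta$ and $\Theta^\star$ and using \eqref{tuning},
\[
\langle W-H,A\rangle=\big\langle\X^\top(\E-\widehat\Theta+\Theta^\star)/T,\ \Delta_B^\top\big\rangle\le\tfrac12\lambda_B\|\Delta_B\|_1 .
\]
Insert this in \eqref{cmpB}, multiply by $2$ and add $\lambda_B\|\Delta_B\|_1$ to both sides. Since $|d|+|b|-|b+d|\le2\min\{|d|,|b|\}$ for real $b$ and $d$, we obtain
\begin{equation}\label{lasso}
\|A\|_\F^2+\lambda_B\|\Delta_B\|_1\le4\lambda_B\sum_{i,j}\min\big\{|(\Delta_B)_{ij}|,|B^\star_{ij}|\big\}\le4\lambda_Bm,\qquad m:=\sqrt s\,\|\Delta_B\|_\F+r .
\end{equation}
The last step is the Cauchy--Schwarz inequality on the $s$ entries with $|B^\star_{ij}|>\eta$. By RSC and \eqref{lasso},
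\begin{equation}\label{curv}
\alpha\|\Delta_B\|_\F^2\le\|A\|_\F^2+2\tau\|\Delta_B\|_1^2\le4\lambda_Bm+32\tau m^2 .
\end{equation}
Multiplying by $s/\alpha$ and using \eqref{tolerance} gives $m^2-2rm\le(m-r)^2\le4\lambda_Bsm/\alpha+m^2/2$, so that
\[
m\le8\lambda_Bs/\alpha+4r .
\]
Thus $4\lambda_Bm\le32\lambda_B^2s/\alpha+16\lambda_Br$. Also $32\tau m^2\le64\lambda_B^2s/\alpha+1024\tau r^2$, by $(a+b)^2\le2a^2+2b^2$ and \eqref{tolerance}. Substituting in \eqref{lasso} and \eqref{curv},
\begin{equation}\label{partone}
\|A\|_\F^2\le32\,\cE_B,\qquad\|\Delta_B\|_\F^2\le96\,\cE_B+1024\,\cE_{\tau_T}.
\end{equation}

\medskip\noindent\textbf{Part (ii): the factor component.}
Let $L=UDV^\top$ be a compact singular value decomposition, so that $U$ and $V$ have at most $K$ columns. Put $P:=I-UU^\top$, $Q:=I-VV^\top$ and
\[
G:=\lambda_\Theta UV^\top+PWQ .
\]
The two summands have orthogonal column spaces and orthogonal row spaces, and $\|W\|_\op\le\lambda_\Theta$. Hence $\|G\|_\op\le\lambda_\Theta$, and
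\[
\lambda_\Theta\|L+H\|_*\ge\langle G,L+H\rangle=\lambda_\Theta\|L\|_*+\langle G,H\rangle .
\]
So \eqref{cmpT} gives $\frac12\|H\|_\F^2\le\langle W-G-A,H\rangle$, and therefore $\|H\|_\F\le2\|A\|_\F+2\|W-G\|_\F$. In
\[
W-G=UU^\top W+PWVV^\top-\lambda_\Theta UV^\top,
\]
each of the three terms has rank at most $K$ and operator norm at most $\lambda_\Theta$. Thus $\|W-G\|_\F\le3\lambda_\Theta\sqrt K$ and
\[
\|H\|_\F^2\le8\|A\|_\F^2+72\,\lambda_\Theta^2K .
\]
Together with \eqref{partone}, this proves \eqref{separate}. Adding the two bounds and using $\alpha'\le1$ gives \eqref{joint}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
An entry $b$ of $B^\star$ with $|b|>\eta$ satisfies $1\le\eta^{-q}|b|^q$, and any other entry satisfies $|b|\le\eta^{1-q}|b|^q$. Summing gives $s_\eta\le\eta^{-q}R_q$ and $r_\eta\le\eta^{1-q}R_q$. Hence $\cE_B\le\eta^2s_\eta+\eta r_\eta\le2\eta^{2-q}R_q$, and the claim follows from \eqref{separate}.
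\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
The conclusions of Lemmas~\ref{lem:rsc} and~\ref{lem:dev} hold outside an event of probability at most $4p^{-2}+2e^{-p/2}\le6/p$. When they hold, \eqref{tuning} is satisfied, and so is \eqref{tolerance} for every $\eta$, because $\tau_T=0$. Since $\kappa\ge1/\alpha'$, Corollary~\ref{cor} applies with $\eta=\kappa\lambda_B$.
\end{proof}

\section{Proofs for the Lemmas.}\label{app:B}

This appendix is needed only for Theorem~\ref{thm:random}. We use two classical Gaussian tail bounds.
\begin{itemize}
\item[(a)] \citep[Theorem~II.13]{DS01} Let $N$ be an $n\times p$ matrix with independent standard normal entries, where $n\ge p$, and let $t>0$. Its largest singular value exceeds $\sqrt n+\sqrt p+t$ with probability at most $e^{-t^2/2}$. Its smallest singular value is below $\sqrt n-\sqrt p-t$ with probability at most $e^{-t^2/2}$.
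\item[(b)] \citep[Lemma~1, applied to the eigenvalues of $\Sigma$]{LaM00} If $z\sim\mathcal N(0,\Sigma)$ in $\R^T$ with $\Sigma\preceq\nu I$, and $u>0$, then $\big|\|z\|^2-\mathbb E\|z\|^2\big|\le2\nu\sqrt{Tu}+2\nu u$ with probability at least $1-2e^{-u}$.
\end{itemize}
We also need the following observation from \citet{BM15}. For $a_0,\dots,a_{T-1}\in\R^p$ and $a(\omega):=\sum_ta_te^{-it\omega}$, the variance of $\sum_ta_t^\top X_t$ is $\int_{-\pi}^\pi a(\omega)^*g_X(\omega)a(\omega)\,d\omega$. By Parseval's identity,
\begin{equation}\label{cov}
2\pi\fm(g_X)\,I\preceq\operatorname{Cov}\big(\operatorname{vec}\X\big)\preceq2\pi\cM(g_X)\,I .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:rsc}]
We view the design as a Gaussian perturbation of an arbitrary matrix, as in smoothed analysis \citep{SST06}. By the lower bound in \eqref{cov}, $\X$ has the law of $Y:=M+\sqrt{2\pi\fm(g_X)}\,N$, where $N$ has independent standard normal entries and $M$ is a Gaussian matrix independent of $N$.

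Condition on $M$. Its rank is at most $p$, so there is a $(T-p)\times T$ matrix $O$ with orthonormal rows such that $OM=0$. The $(T-p)\times p$ matrix $ON$ again has independent standard normal entries. By (a) with $t=\sqrt p$, with probability at least $1-e^{-p/2}$, all $v\in\R^p$ satisfy
\[
\|Yv\|^2\ge\|OYv\|^2=2\pi\fm(g_X)\|ONv\|^2\ge2\pi\fm(g_X)\big(\sqrt{T-p}-2\sqrt p\big)^2\|v\|^2\ge T\fm(g_X)\|v\|^2 .
\]
The last step uses $T\ge16p$ and $2\pi(\sqrt{15}-2)^2/16>1$. Summing over the columns of $\Delta$ gives RSC.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dev}]
Let $x$ be a column of $\X$ and $y$ a column of $\E$, and put $\nu:=4\pi(\cM(g_X)+\cM(g_\epsilon))$. The vectors $x\pm y$ are centered Gaussian, and by \eqref{cov},
\[
\operatorname{Cov}(x\pm y)\preceq2\operatorname{Cov}(x)+2\operatorname{Cov}(y)\preceq\nu I .
\]
In the identity $4x^\top y=\|x+y\|^2-\|x-y\|^2$, the two squared norms have the same mean, because $\operatorname{Cov}(X_{t-1},\epsilon_t)=0$. Apply (b) to each of them with $u=4\log p\le T$. With probability at least $1-4p^{-4}$,
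\[
|x^\top y|\le2\nu\sqrt{Tu}=4\nu\sqrt{T\log p}.
\]
A union bound over the $p^2$ pairs of columns proves the first inequality with probability at least $1-4p^{-2}$.

Finally, $\E$ has the law of $N\Sigma_\epsilon^{1/2}$, where $N$ is $T\times p$ with independent standard normal entries. By (a) with $t=\sqrt p$, we have $\|N\|_\op\le\sqrt T+2\sqrt p\le\frac32\sqrt T$ with probability at least $1-e^{-p/2}$. This proves the second inequality.
\end{proof}

\end{document}
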